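\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Heavy ball system with an oscillating source]{A sharp convergence criterion for the heavy ball system with vanishing damping and an oscillating source term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study the trajectories of
\[
\ddot x(t)+\frac{c}{(1+t)^{\alpha}}\dot x(t)+\nabla\Phi(x(t))=g(t),\quad t\ge0,
\]
where $c>0$, $0\le\alpha<1$ and $\Phi$ is a $C^1$ convex function on a Hilbert space which attains its minimum. They are known to converge weakly when $t^{\alpha}\|g(t)\|$ is integrable. We replace this hypothesis by a weaker one, of quadratic type, which takes the cancellations of $g$ into account, and we prove a converse. For example, if $g$ and its primitive are $O(t^{-\beta})$, convergence is guaranteed for every $\Phi$ exactly when $\beta>\frac{1+3\alpha}{2}$, whereas the earlier condition requires $\beta>1+\alpha$. The new hypothesis also gives strong convergence when $\Phi$ is even or its set of minimizers has an interior point.\medskip

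\noindent\textbf{keywords}: Vanishing damping, oscillating source, convex function, weak convergence, resonance.\medskip

\noindent{\small\textbf{AMS classification numbers:}} 34G20, 34D05, 34D10, 90C25.

\section{Introduction and main results}

Throughout, $\HH$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are concerned with the equation
\begin{equation}\label{eq}
\ddot x(t)+\gamma(t)\dot x(t)+\nabla\Phi(x(t))=g(t),\quad t\ge0.
\end{equation}
Here $\gamma(t)=c(1+t)^{-\alpha}$ with $c>0$ and $0\le\alpha<1$, and $g\in L^1_{loc}([0,\infty);\HH)$. The function $\Phi:\HH\to\R$ is a \emph{potential}, by which we mean a $C^1$ convex function with $\arg\min\Phi\neq\varnothing$. Solutions are taken in $W^{2,1}_{loc}([0,\infty);\HH)$, and the energy of a solution is
\[
W(t)=\tfrac12\|\dot x(t)\|^2+\Phi(x(t))-\min\Phi .
\]

We begin with what is known. For $\alpha=0$, weak convergence of $x(t)$ to a minimizer is due to Alvarez \cite{Al} when $g=0$, and to Haraux and Jendoubi \cite{HJ} when $g$ is integrable. For $0<\alpha<1$ and $g=0$, it was obtained by Cabot and Frankel \cite{CF} for bounded solutions and by May \cite{May} for all solutions. The closest work to ours is that of Balti and May \cite{BM}. Under the assumption
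\begin{equation}\label{BM}
\int_0^\infty(1+t)^\alpha\|g(t)\|\,dt<\infty,
\end{equation}
they proved that every solution converges weakly to a minimizer and that
\begin{equation}\label{rates}
W(t)=o(t^{-2\alpha}),\qquad\int_0^\infty(1+t)^\alpha W(t)\,dt<\infty .
\end{equation}
They obtained strong convergence if $\arg\min\Phi$ has an interior point, and also if $\Phi$ is even and $(1+t)^{(1+\alpha)/2}\|g(t)\|$ is integrable. The case $\alpha=1$, $c>3$ had been treated under \eqref{BM} in \cite{ACPR}.

Later papers deal with general damping coefficients \cite{AC,ACCR}, with faster rates under geometric assumptions on $\Phi$ \cite{SDR}, and with the critical damping $3/t$ \cite{JR,SA}. In all the convergence theorems for a general potential that we know of, the hypothesis on a prescribed deterministic source is the integrability of $\|g\|$ against a weight. Square integrability conditions appear for Brownian noise \cite{MFAO}, where martingale arguments are available. They also appear for the proximal gradient algorithm in \cite[Theorem 2]{AFM}, together with a hypothesis on a series which involves the unknown iterates.

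The weight in \eqref{BM} cannot be lowered, as one sees with $\Phi=0$ and a source of constant direction. However, \eqref{BM} ignores the oscillations of $g$. Our aim is to determine how much can be gained from them, with no further assumption on $\Phi$. As in \cite{BM}, put
\[
\Gamma(t)=\int_0^t\gamma(s)\,ds,\qquad h(t)=\int_t^\infty e^{\Gamma(t)-\Gamma(s)}\,ds,
\]
so that $h(t)\sim t^\alpha/c$ at infinity. A \emph{subdivision} is a sequence $0=t_0<t_1<\cdots$ whose intervals $I_k=[t_k,t_{k+1}]$ have lengths $\ell_k$ satisfying
\begin{equation}\label{long}
\inf_k\ \ell_k(1+t_{k+1})^{-\alpha}>0 .
\end{equation}
We set $\Lambda_0=1$ and $\Lambda_k=1+\log^+(\ell_k/\ell_{k-1})$ for $k\ge1$. We say that $g$ is \emph{controlled by} $(t_k,b_k)$ if the improper integral $\int_0^\infty hg\,dt$ converges and
\begin{equation}\label{control}
\int_{I_k}h\|g\|\,dt+\Big\|\int_{t_k}^\infty hg\,dt\Big\|\le b_k\quad\text{for all }k\ge0 .
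\end{equation}
We call $g$ \emph{admissible} if it is controlled by some $(t_k,b_k)$ such that
\begin{equation}\label{crit}
\sum_{k\ge0}\min\{b_k,\ \Lambda_kb_k^2\}<\infty .
\end{equation}

Condition \eqref{BM} amounts to having $\sum b_k<\infty$ for some subdivision: take $t_k\ge2t_{k-1}+1$ so large that $\int_{t_k}^\infty h\|g\|\le2^{-k}$. It therefore implies admissibility. On the other hand, when the ratios $\ell_k/\ell_{k-1}$ are bounded, \eqref{crit} only asks that $\sum b_k^2<\infty$. Thus our main result contains \cite[Theorem 1.1]{BM}.

\begin{theorem}\label{T1}
Let $g$ be a finite sum of admissible functions, each with its own subdivision. Then, for every potential $\Phi$, every solution of \eqref{eq} converges weakly to a minimizer of $\Phi$ and satisfies \eqref{rates}.
\end{theorem}

For instance, we shall see in Lemma \ref{Lquad} that $g$ is admissible if, for some $\nu\in[\alpha,1]$,
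\begin{equation}\label{quad}
\int_0^\infty\Big((1+t)^{2\alpha+\nu}\|g(t)\|^2+(1+t)^{-\nu}\Big\|\int_t^\infty hg\,ds\Big\|^2\Big)dt<\infty .
\end{equation}
With constant damping, it is therefore enough that $g$ and $\int_t^\infty g$ be square integrable.

The second theorem shows that, for monotone data, \eqref{crit} is necessary as well as sufficient, logarithm included. This is a statement about the class of sources described by $(t_k,b_k)$, and not about each individual source.

\begin{theorem}\label{T2}
Let $(t_k)$ be a subdivision with nondecreasing lengths, and let $(b_k)$ be a positive nonincreasing sequence for which the series \eqref{crit} diverges. Then there are a Hilbert space $\HH$, a potential $\Phi$ and a source $g=g_0+g_1$, with $g_0$ satisfying \eqref{BM} and $g_1$ controlled by $(t_k,b_k)$, such that \eqref{eq} has a solution with $\|x(t)\|\to\infty$. If $\sum b_k^2=\infty$, one can take $\HH=\R^2$ and $g_0=0$.
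\end{theorem}

Next we give the exact threshold for sources with power decay.

\begin{theorem}\label{T3}
Let $\alpha<\sigma<1+2\alpha$ and $\beta^*=\max\{\frac{1+3\alpha}2,\,1+2\alpha-\sigma\}$. Consider the sources such that
\begin{equation}\label{power}
\|g(t)\|=O(t^{-\beta}),\qquad\Big\|\int_t^\infty g(s)\,ds\Big\|=O(t^{-\sigma}),
\end{equation}
the integral being improper.
\begin{enumerate}
\item[i)] If $\beta>\beta^*$, all of them are admissible.
\item[ii)] If $\beta\le\beta^*$, there are such a source in $\R^3$ and a potential for which \eqref{eq} has a solution with $\|x(t)\|\to\infty$.
\end{enumerate}
\end{theorem}

Note that $\beta^*<1+\alpha$ in all cases. Take for example $g(t)=(1+t)^{-\beta}p(t)$, where $p\neq0$ is continuous and periodic with mean zero. Condition \eqref{BM} requires $\beta>1+\alpha$, while Theorem \ref{T3} with $\sigma=\frac{1+3\alpha}2$ gives convergence for $\beta>\frac{1+3\alpha}2$. If $\alpha<\frac13$, this includes sources which are not even integrable. Part ii) also explains the restriction \eqref{long}: for $\sigma>\frac{1+\alpha}2$ and $\beta=\beta^*$, its source satisfies \eqref{quad} for every $\nu<\alpha$ close to $\alpha$.

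The last theorem concerns strong convergence. For even potentials it improves \cite[Theorem 1.4]{BM} already under \eqref{BM}.

\begin{theorem}\label{T4}
Let $g$ be as in Theorem \ref{T1}. If $\Phi$ is even, or if $\arg\min\Phi$ has an interior point, then every solution of \eqref{eq} converges strongly.
\end{theorem}

\section{Proof of Theorem \ref{T1}}

We use the Lyapunov function of \cite{BM}, which is adapted from \cite{ACPR}. The new step is to center it also at earlier points of the trajectory. This bounds the sum of the squared oscillations of $x+h\dot x$ over the intervals $I_k$, without any bound on $\nabla\Phi$. The work of the source can then be summed by parts. The idea of grouping errors into cycles, so that only quadratic terms remain, is familiar from incremental methods \cite{NB}.

We have $\dot h=\gamma h-1$. Moreover $\gamma h\ge1$ because $\gamma$ is nonincreasing, and $\gamma h\to1$ by l'H\^opital's rule. Hence
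\begin{equation}\label{h1}
1\le\gamma h\le C,\qquad\dot h\ge0,\qquad\dot h(t)\to0 .
\end{equation}
In particular $h$ is comparable to $(1+t)^\alpha$. Integrating over the right half of $[s,t]$, we get
\begin{equation}\label{h2}
(t-s)h(t)\le C\int_s^th,\qquad0\le s\le t .
\end{equation}

\begin{lemma}[Opial \cite{Op}]
Let $S\subset\HH$ be nonempty and $x:[0,\infty)\to\HH$. Suppose that $\|x(t)-z\|$ has a finite limit for each $z\in S$, and that all weak sequential cluster points of $x(t)$ as $t\to\infty$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{lemma}\label{Lred}
If $g$ is admissible, then $hg=f_0+\dot Y$, where $f_0\in L^1(0,\infty;\HH)$ and $Y\in W^{1,1}_{loc}$ has the following property. For some subdivision with $\ell_k\le4\ell_{k-1}$, the numbers
\[
a_k=\max_{I_k}\|Y\|+\int_{I_k}\|\dot Y\|
\]
are square summable.
\end{lemma}

\begin{proof}
Start from $(t_k,b_k)$ satisfying \eqref{control} and \eqref{crit}. If $\ell_k\ge2\ell_{k-1}$, let $n$ be the largest integer with $2^{-n}\ell_k\ge\ell_{k-1}$, and cut $I_k$ at the points $t_k+2^{-i}\ell_k$, $1\le i\le n$. Leave the other intervals uncut. Each $I_k$ now consists of at most $2\Lambda_k$ pieces, and each piece is at most four times as long as the preceding one. A new piece of length $\ell$ ends at a point $t\le t_k+2\ell$, and $\ell\ge\ell_{k-1}\ge C^{-1}(1+t_k)^\alpha$. Hence $(1+t)^\alpha\le C\ell$, and the pieces form a subdivision.

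Let $Y_0(t)=-\int_t^\infty hg$, so that $\|Y_0\|\le b_k$ on $I_k$. If $\Lambda_kb_k<1$, put $Y=Y_0$ on $I_k$. The pieces of $I_k$ then contribute at most $8\Lambda_kb_k^2$ to the sum of squares.

If $\Lambda_kb_k\ge1$, let $Y$ agree with $Y_0$ at $t_k$ and $t_{k+1}$, vanish at the cutting points, and be affine on each piece. Then $\int_{I_k}\|hg-\dot Y\|\le3b_k$, and the pieces of $I_k$ contribute at most $18b_k^2$. By \eqref{crit}, the $b_k$ of this second kind are summable, and the $\Lambda_kb_k^2$ of the first kind are summable. The lemma follows.
\end{proof}

We now fix a solution $x$ and assume, as we may, that $\min\Phi=0$. Applying Lemma \ref{Lred} to each summand of $g$, we write
\[
f:=hg=f_0+\sum_{j}\dot Y_j .
\]
The sum is finite, and $Y_j$ comes with intervals $I_k^j=[t_k^j,t_{k+1}^j]$ and numbers $a_k^j$. Set
\[
v=x+h\dot x,\qquad U=h^2W,\qquad\text{so that}\quad\|v-x\|\le\sqrt{2U}.
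\]
From \eqref{eq} and $\dot h=\gamma h-1$ we obtain $\dot v=f-h\nabla\Phi(x)$ and
\begin{equation}\label{U}
\dot U=2h\dot h\,\Phi(x)-h\|\dot x\|^2+\langle f,h\dot x\rangle .
\end{equation}
For any $z\in\HH$, the convexity inequality $\langle\nabla\Phi(x),x-z\rangle\ge\Phi(x)-\Phi(z)$ gives
\begin{equation}\label{E}
\frac{d}{dt}\Big(\frac12\|v-z\|^2+h^2\Phi(x)\Big)\le h\Phi(z)-(1-2\dot h)h\Phi(x)+\langle f,v-z\rangle .
\end{equation}
Consequently, for $s\le t$,
\begin{equation}\label{comp}
\begin{split}
\|v(t)-z\|^2\le{}&\|v(s)-z\|^2+2U(s)+C\int_s^thW\\
&+2\Phi(z)\int_s^th+2\int_s^t\langle f,v-z\rangle .
\end{split}
\end{equation}

Define $\tau_n$ by $\Gamma(\tau_n)=n$, and put
\[
E_n=[\tau_n,\tau_{n+1}],\qquad\varepsilon_n=\int_{E_n}\|f\|,\qquad w_n=\max_{E_n}U .
\]
Since $hW\le\gamma U$, we have $\int_{E_n}hW\le w_n$. By \eqref{long}, the integrals $\int_{I_k^j}\gamma$ have a positive lower bound, so each $E_n$ meets a bounded number of intervals $I_k^j$. It follows that
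\[
\sum_n\Big(\int_{E_n}\|\dot Y_j\|\Big)^2\le C\sum_{n,k}\Big(\int_{E_n\cap I_k^j}\|\dot Y_j\|\Big)^2\le C\sum_k(a_k^j)^2,
\]
and therefore $\sum\varepsilon_n^2<\infty$.

Fix a minimizer $z^*$ and a large integer $N$. Let $T=\tau_N$ and
\begin{gather*}
M=\max_{[0,T]}\|v-z^*\|,\qquad Q=\Big(\sum_{n<N}w_n\Big)^{1/2},\\
V=\max_j\Big(\sum_{k:\,t_k^j<T}\osc(v;I_k^j\cap[0,T])^2\Big)^{1/2},
\end{gather*}
where $\osc(v;I)$ is the diameter of $v(I)$. These three numbers are finite, and we shall bound them independently of $N$. In what follows, $C$ never depends on $N$. Finally, let
\[
\eta(s)=\int_s^\infty\|f_0\|+\sum_j\Big(\sum_{k:\,t_{k+1}^j>s}(a_k^j)^2\Big)^{1/2}.
\]
This function is bounded and tends to $0$ at infinity.

\begin{lemma}\label{Lparts}
Let $J_i$ be finitely many compact subintervals of $[s,T]$ with disjoint interiors, and let $z_i\in\HH$. Put $r_i=\max_{J_i}\|v-z_i\|$ and $r=(\sum r_i^2)^{1/2}$. Then
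\[
\sum_i\Big|\int_{J_i}\langle f,v-z_i\rangle\Big|\le\eta(s)(V+4r).
\]
\end{lemma}

\begin{proof}
The term $f_0$ contributes at most $r\int_s^\infty\|f_0\|$. Consider one of the $Y_j$, omit the index $j$, and put $a=(\sum_{t_{k+1}>s}a_k^2)^{1/2}$. We have
\begin{align*}
\int_{I_k}\langle\dot Y,v-z_i\rangle={}&\Big[\langle Y,v-z_i\rangle\Big]_{t_k}^{t_{k+1}}+\int_{I_k}\langle\dot Y,v-v(t_k)\rangle\\
&-\langle Y(t_{k+1}),v(t_{k+1})-v(t_k)\rangle .
\end{align*}
Let $I_m,\dots,I_n$ be the intervals contained in $J_i$, if there are any. The brackets telescope, so the integral over their union has absolute value at most
\[
r_i(a_m+a_n)+\sum_{k=m}^na_k\osc(v;I_k).
\]
No $I_k$ lies in two of the $J_i$. By the Cauchy--Schwarz inequality, these bounds add up to at most $2ra+aV$.

What remains of $J_i$ consists of at most two pieces $J_i\cap I_k$, each contributing at most $r_i\int_{J_i\cap I_k}\|\dot Y\|$. Since $\sum_{i,k}(\int_{J_i\cap I_k}\|\dot Y\|)^2\le a^2$, these pieces contribute at most $\sqrt2\,ra$ in total. Summing over $j$ finishes the proof.
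\end{proof}

\noindent\emph{Step 1: the energy.} Choose $t_*$ such that $1-2\dot h$ has a positive lower bound on $[t_*,\infty)$, and assume $T\ge t_*$. We integrate \eqref{E} with $z=z^*$ over $[t_*,t]$, $t\le T$, and apply Lemma \ref{Lparts} to this single interval. This gives
\[
M^2+\int_0^Th\Phi(x)\le C(1+M+V).
\]
We have $\int_{E_n}|\langle f,h\dot x\rangle|\le\varepsilon_n\sqrt{2w_n}$ and $\sum_{n<N}\varepsilon_n\sqrt{w_n}\le CQ$. Integration of \eqref{U} then yields
\[
\int_0^ThW\le C(1+M+Q+V).
\]
Since $\int_{E_n}\gamma=1$, we also deduce from \eqref{U} that
\[
w_n\le\int_{E_n}\gamma U+\int_{E_n}|\dot U|\le C\int_{E_n}hW+\varepsilon_n\sqrt{2w_n}.
\]
Summing over $n<N$, we arrive at
\begin{equation}\label{step1}
M^2+Q^2\le C(1+M+Q+V).
\end{equation}

\noindent\emph{Step 2: the oscillations.} Fix $j$ and omit it from the notation. For $k\ge1$ with $t_k<T$, let $K_k=(I_{k-1}\cup I_k)\cap[0,T]$. Let $\mu_k$ be the sum of the $w_n$, $n<N$, for which $E_n$ meets $K_k$. Then
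\[
\max_{K_k}U\le\mu_k,\qquad\int_{K_k}hW\le\mu_k,\qquad\sum_k\mu_k\le CQ^2 .
\]
Let $s_k$ be a point of $I_{k-1}$ where $\Phi(x)$ is smallest, and put $z_k=x(s_k)$. As $\ell_k\le4\ell_{k-1}$, we have $t_{k+1}\le5t_k$, and \eqref{h2} gives
\[
\int_{K_k}h\le C\ell_{k-1}h(t_k)\le C\int_{I_{k-1}}h .
\]
By the choice of $s_k$,
\[
\Phi(z_k)\int_{K_k}h\le C\int_{I_{k-1}}h\Phi(x)\le C\mu_k .
\]
Let $r_k$ be the maximum of $\|v-z_k\|$ on $[s_k,\min\{t_{k+1},T\}]$, attained at $s_k'$, and let $J_k=[s_k,s_k']$. Since $\|v(s_k)-z_k\|^2\le2\mu_k$, inequality \eqref{comp} on $J_k$ gives
\[
r_k^2\le C\mu_k+2\Big|\int_{J_k}\langle f,v-z_k\rangle\Big| .
\]
The $J_k$ with $k$ of a given parity have disjoint interiors. With $r=(\sum r_k^2)^{1/2}$, Lemma \ref{Lparts} therefore yields $r^2\le C(Q^2+V+r)$, whence $r^2\le C(1+Q^2+V)$. Now $\osc(v;I_k\cap[0,T])\le2r_k$ for $k\ge1$, and $\osc(v;I_0)$ is a constant. Thus $V^2\le C(1+Q^2+V)$, and so
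\begin{equation}\label{step2}
V\le C(1+Q).
\end{equation}

\noindent\emph{Step 3: conclusion.} By \eqref{step1} and \eqref{step2}, the numbers $M$, $Q$ and $V$ are bounded independently of $N$. Hence $\sum w_n<\infty$. This implies $U(t)\to0$ and $\int_0^\infty hW<\infty$, which is \eqref{rates}. Moreover $v$ is bounded and $v-x\to0$.

We return to \eqref{comp} and use Lemma \ref{Lparts} on $[s,t]$. For each bounded set $B\subset\HH$, we obtain a function $\delta(s)$, tending to $0$ at infinity, such that
\begin{equation}\label{fejer}
\|v(t)-z\|^2\le\|v(s)-z\|^2+2\Phi(z)\int_s^th+\delta(s),\qquad t\ge s,\ z\in B .
\end{equation}
If $z$ is a minimizer, this gives $\limsup\|v-z\|\le\liminf\|v-z\|$, so $\|x(t)-z\|$ has a finite limit. Since $\Phi(x(t))\to0$ and $\Phi$ is weakly lower semicontinuous, every weak sequential cluster point of $x$ is a minimizer. Opial's lemma now proves Theorem \ref{T1}.\qed

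\section{Proof of Theorem \ref{T2}}

We construct the trajectory and the potential first, and then read $g$ from \eqref{eq}. It suffices to obtain \eqref{control} with $Cb_k$ in place of $b_k$, because \eqref{eq} is preserved when $(x,\Phi,g)$ is replaced by $(\epsilon x,\epsilon^2\Phi(\cdot/\epsilon),\epsilon g)$. In particular we may assume $b_0\le1$.

We use the Abel--Dini theorem: if $d_k\ge0$, $\sum d_k=\infty$ and $D_k=1+\sum_{i\le k}d_i$, then $\sum d_k/D_k=\infty$ and $\sum d_k/D_k^2<\infty$. Our finite dimensional potentials come from the following lemma.

\begin{lemma}\label{Lpot}
Let $\psi:\R\to\R$ be even, convex and $C^1$, with $\psi(0)=0$, and put $P(q)=q\psi'(q)-\psi(q)$. For each $d\ge1$ there is a potential $\Phi$ on $\R^d\times\R$ such that
\[
\nabla\Phi(zqu,z)=(\psi'(q)u,\,-P(q))\qquad\text{for }z\ge1,\ |q|\le1,\ \|u\|=1 .
\]
\end{lemma}

\begin{proof}
We may suppose that $\psi$ is affine on $[1,\infty)$. Both $\psi'$ and $P$ are nonnegative and nondecreasing on $[0,\infty)$. The function
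\[
\Psi(\zeta,z)=\max_{0\le q\le1}\big(\psi'(q)\|\zeta\|-P(q)z\big)
\]
is convex and nonnegative. It equals $z\psi(\|\zeta\|/z)$ for $z>0$, and $\psi'(1)\|\zeta\|-P(1)z$ for $z\le\|\zeta\|$. It therefore has the required gradient, vanishes at $(0,1)$, and is $C^1$ outside the half-line $D=\{0\}\times(-\infty,0]$.

Let $\chi$ be a $C^1$ convex function with $\chi(y)=|y|$ for $|y|\ge\frac12$, and put
\[
\Theta(\zeta,z)=(1+P(1))(1-2z),\qquad\Phi=\tfrac12\big(\Psi+\Theta+\chi(\Psi-\Theta)\big).
\]
The map $(a,b)\mapsto a+b+\chi(a-b)$ is convex and nondecreasing in each variable, so $\Phi$ is convex. Also $\Phi\ge\Psi\ge0$. We have $\Theta-\Psi\ge1$ on $D$, and $\Psi-\Theta\ge1$ for $z\ge1$. Hence $\Phi=\Theta$ near $D$ and $\Phi=\Psi$ near $\{z\ge1\}$, which proves the lemma.
\end{proof}

\noindent\textbf{First case: $\sum b_k^2=\infty$.} Put
\[
B_k=1+\sum_{i\le k}b_i^2,\qquad q_k=\frac{b_k}{\sqrt{B_k}},\qquad T_k=\int_{I_k}h .
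\]
The numbers $q_k<1$ decrease strictly to $0$, and $(T_k)$ is nondecreasing. Moreover $\sum q_k^2=\infty$ and $\sum_{i\le k}q_i^2\le\log B_k$.

Define $\psi$ by $\psi(0)=0$ and by requiring $\psi'$ to be odd, equal to $q_k/T_k$ at $q_k$, affine on each $[q_{k+1},q_k]$, and constant on $[q_0,\infty)$. Then $\psi'$ is continuous and nondecreasing. Let $\Phi$ be given by Lemma \ref{Lpot} with $d=1$. Since $\psi'(q)\le q/T_k$ on $[0,q_k]$, we have
\[
\frac{q_k^2}{2T_k}\le P(q_k)\le\frac{q_k^2}{T_k}.
\]
Take $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$, $\varphi(1-y)=-\varphi(y)$, and $|\varphi|=1$ on a set of measure at least $\frac12$. Define the smooth function
\[
q(t)=q_k\,\varphi\Big(\frac1{T_k}\int_{t_k}^th\Big),\qquad t\in I_k .
\]
A change of variable shows that
\begin{equation}\label{blocks}
\int_{I_k}h\psi'(q)=0,\qquad\int_{I_k}h|\psi'(q)|\le q_k,\qquad\frac{q_k^2}4\le\int_{I_k}hP(q)\le q_k^2 .
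\end{equation}
By \eqref{long} and \eqref{h2}, $h^2\le CT_k$ on $I_k$. Since $|\ddot q|\le Cq_k(h^2T_k^{-2}+\dot h\,T_k^{-1})$ there, we also have
\begin{equation}\label{qder}
\int_{I_k}\big(|\dot q|+h|\ddot q|\big)\le Cq_k .
\end{equation}

Let $z$ solve $\ddot z+\gamma\dot z=P(q)$ with $z(0)=1$, $\dot z(0)=0$. Then $\dot z\ge0$. By Fubini's theorem and \eqref{blocks},
\[
\lim_{t\to\infty}z(t)=1+\int_0^\infty hP(q)=\infty .
\]
On $I_k$ we have $z+h\dot z=1+\int_0^thP(q)\le1+\log B_k$.

Put $\zeta=zq$ and $x=(\zeta,z)$. By Lemma \ref{Lpot}, $x$ solves \eqref{eq} with $g=(\ddot\zeta+\gamma\dot\zeta+\psi'(q),0)$. The function $h(\ddot\zeta+\gamma\dot\zeta)$ is the derivative of $\zeta+h\dot\zeta$, which vanishes at every $t_k$. Hence $\int_{I_k}hg=0$. Furthermore
\[
\ddot\zeta+\gamma\dot\zeta=z(\ddot q+\gamma\dot q)+2\dot z\dot q+qP(q),
\]
so \eqref{blocks} and \eqref{qder} give
\[
\int_{I_k}h\|g\|\le C(1+\log B_k)q_k .
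\]
The right-hand side tends to $0$ and is at most $Cb_k$. Thus $\int_0^\infty hg$ converges and $g$ is controlled by $(t_k,Cb_k)$.\medskip

\noindent\textbf{Second case: $\sum b_k^2<\infty$.} Here the trajectory turns slowly through infinitely many directions, a mechanism which goes back to Baillon's example for the gradient flow \cite{Ba}.

\smallskip
\noindent\emph{Step 1: the divergent series.} For $k\ge1$ let $L_k=\log(t_{k+1}/t_k)$ and
\[
\delta_k=\Lambda_k-L_k=1+\log\frac{t_k}{\ell_{k-1}}-\log\frac{t_{k+1}}{\ell_k}.
\]
We have $\delta_k\ge0$, because $t_{k+1}/\ell_k\le1+t_k/\ell_{k-1}\le2t_k/\ell_{k-1}$. Also $\delta_1+\dots+\delta_n\le n$. As $(b_k)$ is nonincreasing, summation by parts gives $\sum\delta_kb_k^2\le\sum b_k^2<\infty$.

Let $\mathcal K=\{k\ge1:L_k\ge1\}$ and $d_k=\min\{b_k,L_kb_k^2\}$. The divergence of \eqref{crit} now forces $\sum_{\mathcal K}d_k=\infty$. By the Abel--Dini theorem, there are $\epsilon_k\in(0,1]$ with
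\[
\sum_{\mathcal K}\epsilon_kd_k=\infty,\qquad\sum_{\mathcal K}\epsilon_k^2d_k<\infty .
\]

\noindent\emph{Step 2: the angle and the radius.} We work in the variable $u=\log t$, with $u_k=\log t_k$ and $J_k=[u_k,u_{k+1})$, $k\ge1$. Let $\mu_0=\epsilon_k\min\{b_k,1/L_k\}$ on $J_k$ for $k\in\mathcal K$, and $\mu_0=0$ elsewhere on $\R$. Then $\mu_0\le1$ and, for $k\in\mathcal K$,
\[
\int_{J_k}\mu_0\le1,\qquad b_k\int_{J_k}\mu_0=\epsilon_kd_k,\qquad\int_{J_k}\mu_0^2\le\epsilon_k^2d_k .
\]
Let $\mu$ be the convolution of $\mu_0$ with the probability density $(2\pi\cosh(u/2))^{-1}$. All its derivatives are bounded, and
\[
0<\mu\le1,\quad|\mu'|\le\frac\mu2,\quad\mu\in L^2(\R),\quad\sup_k\int_{J_k}\mu<\infty,\quad\mu\ge C^{-1}\mu_0 .
\]
The fourth property holds because the density has a finite first moment, and the last one because $L_k\ge1$ on $\mathcal K$.

Average the step function equal to $b_k$ on $J_k$ over $[u,u+\frac12]$, with a fixed smooth kernel. This gives a positive nonincreasing function $A_0$ on $[u_1,\infty)$ with bounded derivatives. It satisfies $A_0\le b_k$ on $J_k$, with equality on the first half of $J_k$ if $k\in\mathcal K$. Put
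\[
\theta(u)=\int_{u_1}^u\mu,\qquad R(u)=\int_{u_1}^uA_0\mu .
\]
Since $\sum_{\mathcal K}\epsilon_kd_k=\infty$, we have $R(u)\to\infty$. By dominated convergence, there are $\lambda_n\in(0,2^{-n}]$ such that $\int_{u_1}^\infty(1-e^{-\lambda_nR})\mu^2\le2^{-n}$. Set
\[
r=2+\sum_{n\ge1}(1-e^{-\lambda_nR}),\qquad A=A_0\sum_{n\ge1}\lambda_ne^{-\lambda_nR}.
\]
Then $A$ is nonincreasing, $A\le b_k$ on $J_k$, and
\begin{equation}\label{radius}
r'=A\theta',\qquad r(u)\to\infty,\qquad\int_{u_1}^\infty r\mu^2\,du<\infty .
\end{equation}
All derivatives of positive order of $r$ and $\theta$ are bounded. Since $r'\le r/2$ and $\mu'\le\mu/2$, the function $r\mu e^{-u}$ is nonincreasing.

From now on we regard $r$, $\theta$ and $A$ as functions of $t\ge t_1$, and we put
\[
m=\gamma r\dot\theta,\qquad w(t)=\int_t^\infty m\dot\theta\,ds .
\]
The function $m=\gamma r\mu e^{-u}$ is positive and nonincreasing. We have $r=O(\log t)$, and the derivatives of order $i=0,1,2$ of $m$, $w$ and $\gamma\dot r$ are $O(t^{-1-i}\log t)$. By Fubini's theorem and \eqref{radius},
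\begin{equation}\label{hw}
\int_{t_1}^\infty hw\,dt\le\int_{t_1}^\infty th\,m\dot\theta\,dt\le C\int_{u_1}^\infty r\mu^2\,du<\infty .
\end{equation}

\noindent\emph{Step 3: the potential.} In $\HH=L^2(\R)$, let $\e(\theta)$ be the function $\xi\mapsto(2/\pi)^{1/4}\exp(-(\xi-\theta)^2)$. The curve $\e$ is smooth, each of its derivatives has constant norm, and
\[
\langle\e(\theta_1),\e(\theta_2)\rangle=\exp\big(-(\theta_1-\theta_2)^2/2\big).
\]
Define
\[
p=w\,\e(\theta)-m\,\e'(\theta)-\gamma\dot r\,\big(\e''(\theta)+\e(\theta)\big).
\]
For $s,t\ge t_1$ and $\Delta=\theta(s)-\theta(t)$, we find
\[
\langle p(s),\e(\theta(t))\rangle=\big(w(s)+m(s)\Delta-\gamma(s)\dot r(s)\Delta^2\big)\exp(-\Delta^2/2).
\]
The derivative of $w(s)+m(s)\Delta$ with respect to $s$ is $\dot m(s)\Delta$. This expression is therefore largest at $s=t$, where it equals $w(t)>0$. Since $\dot r\ge0$, it follows that
\begin{equation}\label{normal}
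\langle p(s)-p(t),\e(\theta(t))\rangle\le0 .
\end{equation}
Let $K$ be the closed convex hull of $\{p(s):s\ge t_1\}$. It contains $0$, since $p(s)\to0$. The function
\[
\Phi(y)=\max_{k\in K}\big(\langle k,y\rangle-\tfrac12\|k\|^2\big)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,K)^2
\]
is convex, its gradient is the projection onto $K$, and $\Phi\ge0=\Phi(0)$. Put $x=r\,\e(\theta)+p$. Then $\|x(t)\|\to\infty$, and $\nabla\Phi(x)=p$ by \eqref{normal}.

\smallskip
\noindent\emph{Step 4: the source.} For $t\ge t_1$, the function $x$ solves \eqref{eq} with
\[
g=\ddot x+\gamma\dot p+w\,\e(\theta)-\gamma\dot r\,\e''(\theta).
\]
Write $g=g_0+g_1$, where
\begin{align*}
hg_1&=-\dot r\,\e''(\theta)=-A\,\frac d{dt}\e'(\theta),\\
hg_0&=h\ddot x+\gamma h\dot p+hw\,\e(\theta)-\dot h\dot r\,\e''(\theta).
\end{align*}
We have $\|\ddot x\|+\|\dot p\|=O(t^{-2}\log t)$ and $\dot r=O(1/t)$. Also $\int_{t_1}^\infty\dot h\,t^{-1}dt<\infty$, by an integration by parts, since $\alpha<1$. Together with \eqref{hw}, this shows that $hg_0$ is integrable.

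Next, $\int_{I_k}h\|g_1\|\le Cb_k\int_{J_k}\mu\le Cb_k$. Since $A$ decreases to $0$, an integration by parts shows that $\int_{t_k}^\infty hg_1$ converges and has norm at most $CA(t_k)\le Cb_k$. Finally, extend $x$ to $[0,t_1]$ as a $C^2$ function, define $g$ there by \eqref{eq}, and put $g_1=0$ on $[0,t_1)$. Then $g_0$ satisfies \eqref{BM} and $g_1$ is controlled by $(t_k,Cb_k)$.\qed

\section{Proof of Theorem \ref{T3}}

\begin{lemma}\label{Lquad}
If $\int_0^\infty hg$ converges and \eqref{quad} holds for some $\nu\in[\alpha,1]$, then $g$ is admissible.
\end{lemma}

\begin{proof}
Let $t_{k+1}=t_k+(1+t_k)^\nu$. Then $1+t_{k+1}\le2(1+t_k)$, so \eqref{long} holds and $\Lambda_k\le2$. Put $Y(t)=\int_t^\infty hg$, and let $b_k$ be the left-hand side of \eqref{control}. We have $b_k\le2\int_{I_k}h\|g\|+\min_{I_k}\|Y\|$, whence
\[
b_k^2\le8\ell_k\int_{I_k}h^2\|g\|^2+\frac2{\ell_k}\int_{I_k}\|Y\|^2 .
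\]
Since $\ell_k$ is comparable to $(1+t)^\nu$ on $I_k$, \eqref{quad} gives $\sum b_k^2<\infty$.
\end{proof}

\noindent\emph{Proof of} i). Let $G(t)=\int_t^\infty g$. As $\dot h\ge0$ and $\sigma>\alpha$, two integrations by parts give
\[
\Big\|\int_t^\infty hg\Big\|=\Big\|h(t)G(t)+\int_t^\infty\dot hG\Big\|\le Ct^{\alpha-\sigma}+C\int_t^\infty h(s)s^{-\sigma-1}ds\le Ct^{\alpha-\sigma}
\]
for large $t$. Thus \eqref{quad} holds whenever
\[
1+2\alpha-2\sigma<\nu<2\beta-2\alpha-1 .
\]
This interval is nonempty because $\beta>1+2\alpha-\sigma$. Its left end is smaller than $1$, and its right end exceeds $\alpha$ because $\beta>\frac{1+3\alpha}2$. It therefore meets $[\alpha,1]$, and Lemma \ref{Lquad} applies.\medskip

\noindent\emph{Proof of} ii). We identify $\R^3$ with $\mathbb C\times\R$. It suffices to construct $x$ for large $t$, since we can then extend it as a $C^2$ function and define $g$ by \eqref{eq}. Apply Lemma \ref{Lpot} with $d=2$ and
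\[
\psi(q)=\frac{|q|^m}m,\qquad m=\frac{1+\alpha}{\sigma-\alpha}>1 .
\]
Let $z(t)=\log\log t$, and define $q(t)>0$ by
\[
P(q)=\Big(1-\frac1m\Big)q^m=\ddot z+\gamma\dot z=\frac{\gamma}{t\log t}\Big(1-\frac{1+1/\log t}{t\gamma}\Big).
\]
Put $\rho=zq$ and $F=q^{m-1}$. Then
\begin{equation}\label{sizes}
\rho=O(t^{\alpha-\sigma}),\qquad F=O(t^{\sigma-1-2\alpha}),\qquad\rho F=O(t^{-1-\alpha}),
\end{equation}
and $\kappa:=F/\rho=t^{2\sigma-1-3\alpha+o(1)}$. We choose as frequency
\[
\omega=\frac{2\kappa}{\gamma+\sqrt{\gamma^2+4\kappa}},\qquad\text{so that}\quad\omega^2\rho+\gamma\omega\rho=F .
\]
It is comparable to $\min\{\kappa/\gamma,\sqrt\kappa\}$. Since $\sigma>\alpha$ and $\alpha<1$, we have $t\omega\to\infty$ and $t\gamma\to\infty$.

Consider the positive functions $y$ such that $y^{(j)}=O(t^{-j}y)$ for $j=1,2,3$. This class is stable under sums, products and real powers. It contains $\gamma$, $z$ and $P(q)$, and hence $\rho$ and $\omega$.

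Let $\Omega$ be a primitive of $\omega$, and put $x=(\rho e^{i\Omega},z)$. Then $\|x(t)\|\to\infty$ and $\nabla\Phi(x)=(Fe^{i\Omega},-P(q))$. So $x$ solves \eqref{eq} with $g=(ae^{i\Omega},0)$, where
\[
a=(1+i)\gamma\omega\rho+\ddot\rho+\gamma\dot\rho+i(2\omega\dot\rho+\dot\omega\rho).
\]
The preceding remarks show that $|a|+t|\dot a|\le C\gamma\omega\rho$. By the choice of $\omega$ and by \eqref{sizes},
\[
\gamma\omega\rho\le\min\{F,\ \gamma\sqrt{\rho F}\}=O(t^{-\beta^*}),
\]
which is the first estimate in \eqref{power}. Moreover
\[
\Big|\frac a\omega\Big|+t\Big|\frac d{dt}\frac a\omega\Big|\le C\gamma\rho=O(t^{-\sigma}).
\]
Writing $ae^{i\Omega}=\frac{a}{i\omega}\frac d{dt}e^{i\Omega}$ and integrating by parts, we obtain the second one.\qed

\section{Proof of Theorem \ref{T4}}

We keep the notation of Section 2. Since $v-x\to0$, it is enough to show that $v$ converges strongly. Let $x_\infty$ be its weak limit.

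Suppose first that $\arg\min\Phi$ contains the closed ball of center $z_0$ and radius $\varrho>0$. We apply \eqref{fejer} with $z=z_0+\varrho u$, $\|u\|=1$, and take the supremum over $u$. This gives
\[
2\varrho\|v(t)-v(s)\|\le\|v(s)-z_0\|^2-\|v(t)-z_0\|^2+\delta(s),\qquad t\ge s .
\]
Since $\|v-z_0\|$ has a finite limit, $v$ satisfies the Cauchy criterion.

Suppose now that $\Phi$ is even. Then $0$ is a minimizer, so $\|v(t)\|$ and $\|x(t)\|$ have a common limit $\lambda$. As in \cite{Al,BM}, we compare the trajectory with the reflection of one of its later points, but we do so only at selected times. Put $H(t)=\int_0^th$. We have $\int_1^\infty h/H=\infty$ and $\int_0^\infty h\Phi(x)<\infty$. Hence there are $T_n\to\infty$ such that $H(T_n)\Phi(x(T_n))\to0$. Inequality \eqref{fejer} with $t=T_n$ and $z=-x(T_n)$ gives
\[
\|v(T_n)+x(T_n)\|^2\le\|v(s)+x(T_n)\|^2+2H(T_n)\Phi(x(T_n))+\delta(s).
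\]
Letting $n\to\infty$, we get
\[
4\lambda^2\le\|v(s)\|^2+2\langle v(s),x_\infty\rangle+\lambda^2+\delta(s).
\]
Letting $s\to\infty$ then yields $\lambda\le\|x_\infty\|$. Together with weak convergence, this implies strong convergence.\qed

\begin{thebibliography}{99}

\bibitem{Al} F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, SIAM J. Control Optim. 38 (2000), 1102--1119.

\bibitem{AFM} Y. F. Atchad\'e, G. Fort and E. Moulines, On perturbed proximal gradient algorithms, J. Mach. Learn. Res. 18 (2017); arXiv:1402.2365.

\bibitem{AC} H. Attouch and A. Cabot, Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity, J. Differential Equations 263 (2017), 5412--5458.

\bibitem{ACCR} H. Attouch, A. Cabot, Z. Chbani and H. Riahi, Rate of convergence of inertial gradient dynamics with time-dependent viscous damping coefficient, Evol. Equ. Control Theory 7 (2018), 353--371.

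\bibitem{ACPR} H. Attouch, Z. Chbani, J. Peypouquet and P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018), 123--175.

\bibitem{Ba} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369--376.

\bibitem{BM} M. Balti and R. May, Asymptotic for the perturbed heavy ball system with vanishing damping term, Evol. Equ. Control Theory 6 (2017), 177--186; arXiv:1609.00135. Theorem numbers refer to the arXiv version.

\bibitem{CF} A. Cabot and P. Frankel, Asymptotics for some semilinear hyperbolic equations with non-autonomous damping, J. Differential Equations 252 (2012), 294--322.

\bibitem{HJ} A. Haraux and M. A. Jendoubi, On a second order dissipative ODE in Hilbert space with an integrable source term, Acta Math. Sci. 32 (2012), 155--163.

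\bibitem{JR} U. Jang and E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

\bibitem{MFAO} R. Maulen-Soto, J. Fadili, H. Attouch and P. Ochs, An SDE perspective on stochastic inertial gradient dynamics with time-dependent viscosity and geometric damping, arXiv:2407.04562.

\bibitem{May} R. May, Long time behavior for a semilinear hyperbolic equation with asymptotically vanishing damping term and convex potential, J. Math. Anal. Appl. 430 (2015), 410--416.

\bibitem{NB} A. Nedi\'c and D. P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, SIAM J. Optim. 12 (2001), 109--138.

\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591--597.

\bibitem{SA} G. \c{S}ahan and P. J. Antsaklis, Non-convexity and gradient errors in Nesterov dynamics: a Lyapunov approach with indefinite derivatives, arXiv:2612.32513.

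\bibitem{SDR} O. Sebbouh, C. Dossal and A. Rondepierre, Nesterov's acceleration and Polyak's heavy ball method in continuous time: convergence rate analysis under geometric conditions and perturbations, arXiv:1907.02710.

\end{thebibliography}
\end{document}
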